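# Exchange statistics and the price of locality in the readout of hard-core anyons

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fermions in the Jordan–Wigner encoding, allowing only single-qubit measurements doubles the exponent of the sample complexity of a correlation function. We ask how this depends on the exchange statistics, and replace the sign in the string by a phase $e^{\mathrm i\pi\nu}$ with $0\le\nu\le1$, which describes hard-core anyons on a chain. There are $N$ particles on $n$ sites, and $k=\min(N,n-N)$. Copies are measured one at a time and without errors, $\nu$ is known, and the observable is chosen afterwards. For a small additive error $\epsilon$, arbitrary measurements need of order $k^{\min(2\nu,1)}/\epsilon^2$ copies for the hardest hopping term, whatever $n$ is. The exponent thus grows linearly with the statistical angle and reaches its fermionic value already at the semion point $\nu=1/2$. For observables that move two particles we determine the optimal cost at every $\nu$ up to logarithmic factors. Its exponent has six linear pieces and is not monotonic. For $q\ge3$ particles we find the exponent when $\nu\le1/(2q^2)$ or $\nu\ge1/2$. Single-qubit measurements need of order $(1+k\nu^2)^{2q}/\epsilon^2$ copies for every fixed $q$ and every $\nu$. For hopping terms with $0<\nu\le1/2$, locality therefore multiplies the exponent by $1/\nu$.

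## I. INTRODUCTION

In classical shadow tomography [1], one data set has to serve many observables that are named only later. For fermions the cost of this is well understood. With $k$ particles, random orbital rotations estimate any observable that moves $q$ of them from $O(k^q/\epsilon^2)$ copies, and no single-copy measurement does better [2–4]. Chen recently showed that single-qubit measurements in the Jordan–Wigner encoding need $\Theta(k^{2q}/\epsilon^2)$ copies, and called the ratio the price of locality [5].

Both powers of $k$ are caused by the Jordan–Wigner string. Without the string the particles are hard-core bosons, each observable acts on $2q$ qubits, and the cost does not grow with $k$. This raises a question that does not seem to have been asked: how does the cost of readout depend on the exchange phase?

Giving each particle in the string a factor $e^{\mathrm i\theta}$ in place of $-1$ produces the correlation functions of one-dimensional hard-core anyons [6, 7]. Anyons with a tunable angle have been realized with cold atoms [8], and the momentum distribution of the hard-core gas has been measured [9]. The fermionic methods do not carry over. Orbital rotations do not preserve the anyonic commutation relations, and the lower bounds rely on the Pauli principle or on the exact cancellation of signs.

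Put $\nu=\theta/\pi\in[0,1]$. We obtain three results for error-free measurements of single copies at a known angle. They are collected in Table I.

1. *The statistical angle is a sample-complexity exponent.* With arbitrary measurements, hopping terms cost $\Theta(k^{\min(2\nu,1)})$, with constants independent of $n$ and $\nu$ (Theorem A).

2. *For two particles the exponent is not monotonic.* Up to logarithmic factors, observables that move two particles cost $k^{\alpha_2(\nu)}$, with $\alpha_2$ given in Eq. (3). The exponent is $3/2$ at $\nu=1/4$ and $4/3$ at $\nu=1/3$. For general $q$ it is $2q^2\nu$ if $\nu\le1/(2q^2)$, and $q$ if $\nu\ge1/2$ (Theorem B).

3. *For single-qubit measurements every nonzero angle has the fermionic exponent.* Their cost is $\Theta_q((1+k\theta^2)^{2q})$ (Theorem C).

**TABLE I.** Optimal cost, in units of $\epsilon^{-2}\log(1/\delta)$. Entries marked $*$ hold up to logarithmic factors, and the others up to factors that depend only on $q$.

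| Measurements | Bosons [1] | Anyons (this work) | Fermions [4, 5] |
|---|---|---|---|
| Arbitrary, $q=1$ | $1$ | $k^{\min(2\nu,1)}$ | $k$ |
| Arbitrary, $q=2$ | $1$ | $k^{\alpha_2(\nu)}$ $*$ | $k^2$ |
| Arbitrary, any $q$ | $1$ | $k^{2q^2\nu}$ for $\nu\le1/(2q^2)$; $k^q$ for $\nu\ge1/2$ $*$ | $k^q$ |
| Single-qubit, any $q$ | $1$ | $(1+k\theta^2)^{2q}$ | $k^{2q}$ |

The doubling found in Ref. [5] thus holds on the whole interval from semions to fermions. For hopping terms at smaller nonzero angles, locality costs more than it does for fermions.

Section II gives the precise statements and Sec. III the ideas behind them. Section IV compares them with earlier work, and Sec. V lists what remains open. The Appendices contain the proofs.

## II. SETTING AND MAIN RESULTS

The sites $1,\dots,n$ are qubits, with $\sigma^+=|1\rangle\langle0|$, $\sigma^-=|0\rangle\langle1|$ and occupations $n_l$. The state has $N$ particles, and $k=\min(N,n-N)$. The angle $\theta=\pi\nu\in[0,\pi]$ is known before the measurements.

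*Observables.* The anyon operators are $a_j=\sigma_j^-\exp(\mathrm i\theta\sum_{l<j}n_l)$. For $i<j$ they obey

$$a_i^\dagger a_j=\sigma_i^+\,e^{\mathrm i\theta\sum_{i<l<j}n_l}\,\sigma_j^-,\qquad a_ja_i^\dagger=e^{\mathrm i\theta}a_i^\dagger a_j .\tag{1}$$

A *transfer* of $q$ particles creates anyons on a set $u_+$ of $q$ sites and removes them from a disjoint set $u_-$ of $q$ sites. The sites of $u=u_+\cup u_-$ are its endpoints. Up to a constant phase it equals

$$T_u=\prod_{i\in u_+}\sigma_i^+\prod_{j\in u_-}\sigma_j^-\prod_{l\notin u}e^{\mathrm i\theta S(l)n_l},\tag{2}$$

where $S(l)=|u_+\cap[1,l)|-|u_-\cap[1,l)|$. Transfers with $q=1$ are hopping terms. Flipping all qubits turns $T_u$ into a phase times $T_u^\dagger$, so we assume $N=k$ from now on.

*Measurements.* We use the model of Ref. [5]. Copies are measured one at a time. Each measurement may depend on earlier outcomes, but not on $u$. It is *local* if all its effects are separable across the qubits, which covers adaptive single-qubit measurements.

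*Accuracy and cost.* For each state and each transfer of $q$ particles, the estimate of the complex number $\langle T_u\rangle$ must be within $\epsilon$ with probability at least $1-\delta$. If $M$ is the least number of copies that achieves this, the *cost* is $M\epsilon^2/\log(1/\delta)$. We write $C_q^{\rm gen}$ for arbitrary measurements and $C_q^{\rm loc}$ for local ones. Throughout,

$$q\le k\le n/2,\qquad 0<\epsilon\le2^{-2q-4},\qquad 0<\delta\le1/8 .$$

Implied constants depend only on $q$. A tilde, as in $\widetilde\Theta$, also hides a power of $\log 3k$ that depends only on $q$.

**Theorem A** (Hopping terms). *For all $0\le\nu\le1$,*

$$C_1^{\rm gen}=\Theta\big(k^{\min(2\nu,1)}\big).$$

**Theorem B** (Transfers of several particles).

*(i) For all $0\le\nu\le1$, $C_2^{\rm gen}=\widetilde\Theta(k^{\alpha_2(\nu)})$, where*

$$\alpha_2(\nu)=\begin{cases}8\nu,&0\le\nu\le1/8,\\ 1,&1/8\le\nu\le1/6,\\ 6\nu,&1/6\le\nu\le1/4,\\ 2-2\nu,&1/4\le\nu\le1/3,\\ 4\nu,&1/3\le\nu\le1/2,\\ 2,&1/2\le\nu\le1.\end{cases}\tag{3}$$

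*(ii) For all $q$ and $\nu$, $C_q^{\rm gen}=\widetilde O(k^{\min(2q^2\nu,\,q)})$. This is tight up to logarithmic factors if $\nu\le1/(2q^2)$ or $\nu\ge1/2$.*

**Theorem C** (Local measurements). *For all $q$ and $0\le\theta\le\pi$,*

$$C_q^{\rm loc}=\Theta_q\big((1+k\theta^2)^{2q}\big).$$

*Independent random Pauli measurements attain this cost.*

The lower bounds in Theorem B are cases of a single formula. For an integer $d$ let

$$\nu_d=\operatorname{dist}(d^2\nu,\,2\mathbb Z)\in[0,1].$$

This is the statistical parameter of a cluster of $d$ anyons.

**Proposition 1** (Cluster bound). *Let $d_1,\dots,d_p$ be nonzero integers with $\sum_bd_b=0$ and $\sum_b|d_b|=2q$. Let $\mu_1\ge\dots\ge\mu_p$ be the numbers $\nu_{d_b}$ in decreasing order. Then $C_q^{\rm gen}=\widetilde\Omega(k^E)$, where*

$$E=\sum_{j\ \rm odd}\mu_j+\sum_{j\ \rm even}\min(\mu_j,1-\mu_j).\tag{4}$$

Dividing Theorem C by Theorem A gives the answer to our question for hopping terms.

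**Corollary 1** (Price of locality).

$$C_1^{\rm loc}/C_1^{\rm gen}=\Theta\big((1+k\theta^2)^2\,k^{-\min(2\nu,1)}\big).$$

At fixed $0<\nu\le1/2$ the price grows as $k^{2-2\nu}$. At $\theta=1/\log k$, the cost of arbitrary measurements stays bounded while that of local ones is of order $k^2/\log^4k$.

The protocols use only that there are at most $k$ particles. Hence the results also hold for states without a fixed particle number, with $n$ in place of $k$; the lower bounds then follow from half filling.

## III. WHY THE STATISTICS SETS THE EXPONENT

### A. Letting a channel supply the string

Single-qubit measurements estimate the bosonic operator $\sigma_i^+\sigma_j^-$ at constant cost. We therefore look for a dephasing channel whose adjoint turns $\sigma_i^+\sigma_j^-$ into $\chi_{ij}\,a_i^\dagger a_j$ for all pairs at once. The cost is then of order $|\chi_{ij}|^{-2}$.

On a chain of length $m$, let each particle displace a set of oscillators by an amount that depends on its position, and then discard the oscillators. The displacements can be chosen so that the overlaps of the resulting coherent states carry exactly the string phases and have modulus at least of order $m^{-\nu}$. This gives the cost $m^{2\nu}$ (Lemma 4). A second channel keeps full coherence for the pairs with one randomly chosen midpoint, and costs $O(m)$ at every angle (Lemma 5). The two costs cross at $\nu=1/2$.

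To remove the dependence on $n$, we first read a random constant fraction of the sites. The particles found there cut the chain into at most $k+1$ cells, and a typical cell contains few unread particles. The channel acts on these cells, so that $m=k+1$ (Lemma 3).

### B. What replaces the Pauli principle

The matrices $\langle a_i^\dagger a_j\rangle$ and $\langle a_ja_i^\dagger\rangle$ are both positive, and by Eq. (1) their entries above the diagonal differ by $e^{\mathrm i\theta}$. As a consequence, the polynomial

$$\sum_{i<j}|\langle a_i^\dagger a_j\rangle|^2z^{j-i}$$

maps the unit disk into the intersection of two half-planes. For $\nu<1/2$ this is a sector of angle $\pi(1-2\nu)$ around the positive axis, which allows growth with exponent at most $1-2\nu$. For $\nu>1/2$ the sector points the other way. This bounds the information in one outcome and shows that the two channels above are optimal (Lemma 8). Lemma 9 is a version in several variables.

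### C. Clusters

The endpoints of a transfer may come in tight clusters. Two clusters of charge $d$ are exchanged with the phase $e^{\mathrm id^2\theta}$, and each cluster contributes to the exponent according to its own statistics.

For $q=2$ the competing patterns of charges are $(2,-2)$, $(2,-1,-1)$ and $(1,1,-1,-1)$. They are the hardest on $[0,1/6]$, $[1/6,1/3]$ and $[1/3,1]$, respectively. At $\nu=1/4$ a pair of anyons is a fermion. Beyond that angle the pair becomes more bosonic again, which is why $\alpha_2$ decreases.

### D. Single qubits

A local protocol measures a fraction $r$ of the sites in $X$ or $Y$, and so misses about $rk$ particles. Each missed particle adds a variance of order $\theta^2$ to the phase of the string. This forces $r\lesssim1/(k\theta^2)$, while all $2q$ endpoints must be among these sites. The matching lower bound comes from an exact sum over random-walk bridges (Lemma 10).

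## IV. RELATION TO PREVIOUS WORK

*Fermionic readout.* At $\theta=\pi$, Theorems A and B reduce to the bounds of Refs. [4, 5], which have no logarithms, and Theorem C reduces to the main theorem of Ref. [5]. At $\theta=0$ the results follow from Ref. [1]. We know of no earlier determination of the optimal cost at an intermediate angle.

We take three things from Ref. [5]: the formulation of the problem, the perturbation of a maximally mixed reference state, and the representation of a squared signal by two independent configurations. Our preliminary reading of occupations is inspired by its counting estimator. Lemma 5 plays the role that pairings of Majorana operators play for fermions [10].

*Bounds on squared expectations.* The passage from such bounds to copy complexity is standard [11, 12]. For fermions the bounds come from Hilbert–Schmidt estimates for reduced density matrices [13, 14] or from the Lovász number of an anticommutation graph [15–17]. The Lovász argument combines the positivity of $A^\dagger A$ and $AA^\dagger$. Lemmas 8 and 9 start from the same two inequalities, but for general phases the combination involves the conjugate-function operator. We treat it with fractional powers of analytic functions, a classical device of Fourier analysis [18].

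*Anyonic liquids and twisted positivity.* The one-particle correlations of an anyonic Luttinger liquid decay with the exponent $\nu^2K/2+1/(2K)$ [19]. Its minimum over $K$ is $\nu$, the exponent of the free anyon gas of Ref. [20]. Lemma 4 is a lattice version of that state, used here to build a measurement. The construction of channels and joint measurements from twisted positive-definite functions goes back to Refs. [21, 22].

## V. DISCUSSION

In the model studied here, local measurements have one exponent for all nonzero angles, while optimal measurements have an exponent that varies continuously with the angle. The fermionic exponent $q$ does not depend on the free-fermion structure used by earlier protocols, since it persists on the whole interval $\nu\ge1/2$.

We have not determined the exponent for $q\ge3$ throughout the range $1/(2q^2)<\nu<1/2$. Proposition 1 and Theorem B(ii) bound it from both sides. We do not know whether the maximum of Eq. (4) over cluster patterns is always attained, or whether the logarithms in Theorem B are needed. Our constants are large and have not been optimized, and we have not considered circuit depth or readout errors. Non-Abelian anyons, whose strings are matrices, are a natural next case.

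## Appendix A: Upper bounds

By the median of means, an unbiased single-copy estimator $f$ with $\mathbb E|f|^2\le R$ in every state, where $R\ge1$, gives the cost $O(R)$.

### 1. Single-qubit measurements

Measure each site independently in $Z$ with probability $1-r$, and in $X$ or $Y$ with probability $r/2$ each. For an outcome $x=\pm1$ at site $l$, put $\zeta_l=x/r$ if the basis was $X$ and $\zeta_l=-\mathrm ix/r$ if it was $Y$. Put $\zeta_l=0$ if it was $Z$. Put $\hat n_l=1/(1-r)$ if the site was read in $Z$ and found occupied, and $\hat n_l=0$ otherwise.

**Lemma 1** (Product estimator). *For real numbers $\lambda_l$, the variable*

$$Z=\prod_{i\in u_+}\zeta_i\prod_{j\in u_-}\bar\zeta_j\prod_{l\notin u}\big[1+(e^{\mathrm i\lambda_l}-1)\hat n_l\big]$$

*is an unbiased estimator of $\prod_{u_+}\sigma^+\prod_{u_-}\sigma^-\prod_{l\notin u}e^{\mathrm i\lambda_ln_l}$ in every state, and*

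$$\mathbb E|Z|^2=r^{-2q}\Big\langle\prod_{l\notin u}\Big[1+\frac r{1-r}|e^{\mathrm i\lambda_l}-1|^2n_l\Big]\Big\rangle .$$

*Proof.* The measurement and the estimator are both products over sites, so one site at a time suffices. The variable $\zeta$ represents $(X-\mathrm iY)/2=\sigma^+$, and $|\zeta|^2$ represents $1/r$. On an empty site $\hat n=0$. On an occupied site $\hat n$ has mean $1$ and variance $r/(1-r)$. □

*Upper bound in Theorem C.* Take $\lambda_l=\theta S(l)$ and $r=1/(2+k\theta^2)$. Since $|\lambda_l|\le q\theta$ and $r\le1/2$,

$$\mathbb E|Z|^2\le r^{-2q}\exp(2rq^2\theta^2k)\le e^{2q^2}(2+k\theta^2)^{2q}.\qquad\square$$

### 2. From twisted positive functions to protocols

Let $\Lambda$ be an abelian group with a real antisymmetric bilinear form $\Phi$. Call $\chi:\Lambda\to\mathbb C$ *$\Phi$-positive* if $\chi(0)=1$ and the kernel

$$K(a,b)=e^{\mathrm i\Phi(a,b)/2}\chi(a-b)$$

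is positive semidefinite. A *visibility* for $\Phi$ is a function $V=\mathbb E|\chi|^2$, where $\chi$ is drawn at random from finitely many $\Phi$-positive functions. On $\mathbb Z^m$, with unit vectors $e_x$, we use

$$\omega(a,b)=\sum_{x,y}a_xb_y\operatorname{sgn}(y-x),\qquad \mathcal N_q=\Big\{c:\ \sum_xc_x=0,\ \sum_x|c_x|\le2q\Big\}.$$

**Lemma 2** (Rules).

1. *Visibilities can be mixed and can be pulled back along homomorphisms. The product of visibilities for $\Phi_1$ and $\Phi_2$ is a visibility for $\Phi_1+\Phi_2$.*
2. *A visibility on a subgroup, extended by zero, is a visibility. In particular, the indicator of a subgroup on which $\Phi$ vanishes is one.*
3. *The forms $\theta\omega$, $-\theta\omega$ and $(\theta+2\pi)\omega$ have the same visibilities.*

*Proof.* (1) This follows from the definition and the Schur product theorem.

(2) The extended kernel is block diagonal over the cosets. On the coset of $a_0$,

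$$\Phi(a_0+a,a_0+b)=\Phi(a,b)+\Phi(a,a_0)-\Phi(b,a_0).$$

Each block is therefore the original kernel conjugated by a diagonal unitary.

(3) Complex conjugation reverses the sign. With $Q(a)=\sum_{x<y}a_xa_y$ we have $e^{\mathrm i\pi\omega(a,b)}=(-1)^{Q(a)+Q(b)+Q(a-b)}$. A shift by $2\pi$ is therefore compensated by replacing $\chi$ with $(-1)^Q\chi$. □

**Lemma 3** (Reduction to $k+1$ cells). *Let $m=k+1$, and let $V$ be a visibility for $\theta\omega$ on $\mathbb Z^m$ with $V\ge1/C$ on $\mathcal N_q$. Then one measurement gives, for every transfer of $q$ particles and on all states of at most $k$ particles, an unbiased estimator with $\mathbb E|f|^2\le80^{2q}C$.*

*Proof.* The measurement has three stages.

1. Read each site in $Z$ independently with probability $9/10$. The particles found divide the unread sites into consecutive cells, some possibly empty. Add empty cells until there are $m$. For a configuration $X$ of the unread sites, let $\mathbf N(X)\in\mathbb Z^m$ list the numbers of particles in the cells.
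2. Draw $\chi$. Apply to the unread sites the channel whose adjoint multiplies $|X'\rangle\langle X|$ by $K(\mathbf N(X'),\mathbf N(X))$. This is a channel because $K$ is positive with unit diagonal.
3. Measure the unread sites as in Lemma 1, with $r=1/2$.

Put $f=0$ unless all endpoints were left unread in stage 1, an event of probability $10^{-2q}$. In that event, let $c_x$ be the number of creation sites minus the number of annihilation sites in cell $x$. Then $c\in\mathcal N_q$.

If the transfer maps $X$ to $X'$, then $\mathbf N(X')=\mathbf N(X)+c$. Because $\sum_xc_x=0$,

$$K(\mathbf N(X'),\mathbf N(X))=\chi(c)\prod_{l\in X}e^{\mathrm i\theta\bar S(l)},$$

where $\bar S(l)=\sum_{x<y}c_x+c_y/2$ for a site $l$ in cell $y$. Note that $\bar S(l)=S(l)$ in every cell without endpoints.

Let $Z$ be the estimator of Lemma 1 with $\lambda_l=\theta[S(l)-\bar S(l)]$, and put

$$f=10^{2q}\,\frac{\overline{\chi(c)}}{V(c)}\;Z\prod_{j\in u_-}e^{-\mathrm i\theta\bar S(j)}\prod_{l\ \text{found in stage 1}}e^{\mathrm i\theta S(l)}.$$

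In the expectation of $f$, every particle away from the endpoints receives the total phase $e^{\mathrm i\theta S(l)}$, and the phases at $u_-$ cancel. Since $\mathbb E|\chi(c)|^2=V(c)$, the estimator is unbiased.

The square $|Z|^2$ is represented by a diagonal operator, on which the channel acts trivially. It is therefore enough to bound the second moment on a configuration. Let $U$ be the set of unread particles, other than those at endpoints, that share a cell with an endpoint. Only these can have $\lambda_l\ne0$, so Lemma 1 gives

$$\mathbb E|f|^2\le10^{2q}\,C\,2^{2q}\,\mathbb E\,5^{|U|},$$

where the last expectation is conditional on the endpoints being unread.

In the ordered list of the particles away from the endpoints, $U$ is a disjoint union of $4q$ possibly empty runs, one on each side of each endpoint. The lengths of the runs determine $U$. A given set of $g$ particles is unread with probability $10^{-g}$. Hence

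$$\mathbb E\,5^{|U|}\le\Big(\sum_{g\ge0}2^{-g}\Big)^{4q}=2^{4q}.\qquad\square$$

### 3. Three visibilities

**Lemma 4** (Gaussian visibility). *There is a visibility for $\theta\omega$ on $\mathbb Z^m$ with*

$$V(\pm e_x)\ge(e^3m)^{-\nu}\ \text{ for all }x,\qquad V(c)\ge(e^5m)^{-2q^2\nu}\ \text{ on }\mathcal N_q .$$

*For every integer $d\ge1$ there is also one with $V(\pm d\,e_x)\ge(e^3m)^{-\nu_d}$ for all $x$.*

*Proof.* For $j=1,\dots,m$ let $t_j=\pi(2j-1)/(2m)$ and $w_j=\cot(t_j/2)/m$. The $w_j$ are positive and decreasing, and $w_j\le4/[\pi(2j-1)]$. For integers $0<s<m$,

$$\sin(st)\cot(t/2)=1+2\sum_{l=1}^{s-1}\cos lt+\cos st .$$

Since $\sum_j\cos lt_j=0$ for $0<l<2m$, we get $\sum_jw_j\sin st_j=1$.

Define $v_x\in\mathbb C^m$ by $v_x(j)=(\theta w_j/2)^{1/2}e^{\mathrm ixt_j}$, and put $v_a=\sum_xa_xv_x$. Then $\operatorname{Im}\langle v_a,v_b\rangle=\theta\omega(a,b)/2$. The Gram matrix of the corresponding coherent states is

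$$\exp\big(\langle v_a,v_b\rangle-\tfrac12\|v_a\|^2-\tfrac12\|v_b\|^2\big)=e^{\mathrm i\theta\omega(a,b)/2}\,e^{-\|v_{a-b}\|^2/2}.$$

Thus $V(c)=e^{-\|v_c\|^2}$ is a visibility. The first bound follows from

$$\|v_x\|^2\le2\nu\sum_{j\le m}\frac1{2j-1}\le\nu(3+\log m).$$

For $x\ne y$ put $\phi=\pi|x-y|/(2m)<\pi/2$, so that

$$\operatorname{Re}\langle v_x,v_y\rangle=\frac\theta2\sum_jw_j\cos[(2j-1)\phi].$$

The terms with $(2j-1)\phi\le\pi/2$ are nonnegative. The others have $w_j\le8\phi/\pi^2$, and any sum of consecutive cosines has modulus at most $1/\sin\phi\le\pi/(2\phi)$. Summation by parts gives $\operatorname{Re}\langle v_x,v_y\rangle\ge-2\nu$.

For $c\in\mathcal N_q$, the vector $v_c$ is a difference of two sums of at most $q$ vectors $v_x$. Therefore

$$\|v_c\|^2\le2q^2\nu(3+\log m)+4q^2\nu,$$

which is the second bound.

Finally, on the subgroup $d\,\mathbb Z^m\cong\mathbb Z^m$ the form is $d^2\theta\omega$, and $d^2\theta\equiv\pm\pi\nu_d$ modulo $2\pi$. Apply the first bound at the angle $\pi\nu_d$, and then parts 3 and 2 of Lemma 2. □

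**Lemma 5** (Concentric pairs). *For every $\theta$ there is a visibility that is at least $1/(2m)$ on all integer multiples of the vectors $e_x-e_y$. There is also one that is $\Omega_q((m\log2m)^{-q})$ on $\mathcal N_q$.*

*Proof.* We divide the vectors into classes within which $\omega$ vanishes. We then pick a class uniformly and take the indicator of the subgroup it generates. By Lemma 2 this is a visibility, and it is at least the inverse of the number of classes.

Write $c=\sum_{a=1}^{2q}\kappa_ae_{x_a}$, with $\kappa_a=1$ for $a\le q$ and $\kappa_a=-1$ otherwise. Positions may coincide. For two such vectors,

$$\omega(c,c')=\sum_{a,b}\kappa_a\kappa_b\operatorname{sgn}(x'_b-x_a).\tag{A1}$$

Suppose that $x_a+x_b=x_a'+x_b'$ for two distinct indices $a,b$. Then the terms $(a,a)$ and $(b,b)$ cancel, and so do the terms $(a,b)$ and $(b,a)$. For $q=1$ we can therefore classify by $x_1+x_2$, which proves the first claim.

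For general $q$, pair the indices greedily, each time choosing two unpaired indices whose positions are closest. The label of $c$ consists of:

- all the signs $\operatorname{sgn}(x_b-x_a)$;
- the ordered list of pairs;
- for each pair, $x_a+x_b$ and, if $x_a\ne x_b$, $\lfloor\log_2|x_a-x_b|\rfloor$.

There are $O_q((m\log2m)^q)$ labels. Let $c$ and $c'$ have the same label. The terms of Eq. (A1) within a pair cancel as above.

Now let $a$ belong to a pair whose distance is $D$ in $c$ and $D'$ in $c'$, and let $b$ belong to a later pair. If $D=0$, then $x'_a=x_a$. If $D>0$, the greedy rule puts $x_b$ at distance at least $3D/2$ from the common midpoint, while $x_a$ and $x_a'$ are at the distances $D/2$ and $D'/2<D$. In both cases

$$\operatorname{sgn}(x_b-x'_a)=\operatorname{sgn}(x_b-x_a).$$

In the same way $\operatorname{sgn}(x'_b-x_a)=\operatorname{sgn}(x'_b-x'_a)$. The two right-hand sides agree because the labels do. Hence the terms $(a,b)$ and $(b,a)$ cancel, and $\omega(c,c')=0$. □

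**Lemma 6** (Two particles). *There is a visibility that is $\Omega(m^{-\alpha}\log^{-4}2m)$ on $\mathcal N_2$, where $\alpha=\max(1,\ \nu_2+2\nu,\ 4\nu)$.*

*Proof.* We may take $m=2^R$. For $0\le j\le R$, let $c^{(j)}$ list the sums of $c$ over the $2^j$ dyadic blocks of level $j$. Fix levels $j_0<j_1<\dots<j_h=R$. For a block $P$ of level $j_{i-1}$, let $c^P$ list the sums of $c$ over its $B_i=2^{j_i-j_{i-1}}$ sub-blocks of level $j_i$. Two cells are ordered in the same way as the first blocks that separate them, so

$$\omega(c,c')=\omega(c^{(j_0)},c'^{(j_0)})+\sum_{i=1}^h\sum_P\omega(c^P,c'^P).\tag{A2}$$

By Lemma 2 we may choose a visibility for each term and multiply them. A block with $c^P=0$ contributes the factor one.

Write $c\in\mathcal N_2$ in terms of four positions, as in Lemma 5. Let $j_0$ be the largest level at which the nonzero entries of $c^{(j)}$ are $2$ and $-2$, and let $j_0=0$ if there is none. At most three steps $j\to j+1$ separate two positions that shared a block. These *splitting steps* divide the levels from $j_0$ to $R$ into at most four *stretches* without splitting. Take the ends of the splitting steps and stretches as the levels $j_i$.

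There are at most $(R+1)^4$ such plans. We mix the following construction uniformly over all plans, and evaluate it for the plan that belongs to $c$.

*First term.* The vector $c^{(j_0)}$ is zero or equals $2(e_x-e_y)$. Lemma 5 gives a factor of at least $2^{-j_0-1}$.

*Splitting steps.* Here $c^P\in\{-2,\dots,2\}^2$. For each $P$, use the indicator of the subgroup generated by a uniformly random vector of this set. At most four blocks have $c^P\neq0$, so the step contributes at least $25^{-4}$.

*Stretches.* Here $c^P=d_Pe_x$ for some $x$, with $|d_P|\le2$. For each $P$, use the equal mixture of the visibilities of Lemma 4 with $d=1$ and $d=2$. The nonzero $d_P$ are the nonzero entries of $c^{(j_i)}$, and $j_i>j_0$. If there are any, they are $(1,-1)$, $\pm(2,-1,-1)$ or $(1,1,-1,-1)$ in some order. Thus $\sum_P\nu_{d_P}\le\alpha$, and the stretch contributes $\Omega(B_i^{-\alpha})$.

The product of these factors is $\Omega(2^{-R\alpha})$, because $\alpha\ge1$. □

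*Upper bounds in Theorems A and B.* Insert Lemmas 4 and 5 into Lemma 3. This gives $C_1^{\rm gen}=O(k^{\min(2\nu,1)})$ and $C_q^{\rm gen}=\widetilde O(k^{\min(2q^2\nu,q)})$. For $q=2$ it covers $\nu\le1/8$ and $\nu\ge1/2$. We have $\nu_2=4\nu$ on $[0,1/4]$ and $\nu_2=2-4\nu$ on $[1/4,1/2]$. The exponent of Lemma 6 therefore equals $\alpha_2(\nu)$ on $[1/8,1/2]$. □

## Appendix B: Lower bounds for arbitrary measurements

### 1. The reference state

Fix charges $d_1,\dots,d_p$ as in Proposition 1. Let $L=2\ell+1$ be the largest odd integer with $L\le k/q$, so that $L\ge k/(3q)$.

Divide the first $2qL$ sites into $p$ consecutive blocks, where block $b$ consists of $L$ groups of $|d_b|$ adjacent sites. Each group is either full or empty, and we regard it as one qubit. Put $k-qL$ further particles at fixed sites to the right of the blocks. There is room for them because $k+qL\le n$.

Let $\mathcal C_0$ be the set of configurations with $\ell$ full groups in each block with $d_b>0$, and $\ell+1$ in each block with $d_b<0$. Define $\mathcal C_1$ with $\ell$ and $\ell+1$ exchanged. All these configurations have $k$ particles. Let $\Pi$ project on their span, and put $\tau=\Pi/\operatorname{Tr}\Pi$.

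For $u\in\{1,\dots,L\}^p$, let $T_u$ be the transfer that fills group $u_b$ of block $b$ if $d_b>0$ and empties it if $d_b<0$. Then $\Pi T_u\Pi$ maps $\mathcal C_0$ to $\mathcal C_1$. In block $b$, the function $S$ is a constant plus a step of height $d_b$ at group $u_b$, and the number of particles is fixed on $\mathcal C_0$. Up to a phase, therefore,

$$\Pi T_u\Pi=\Pi\Big(\bigotimes_bt^{(b)}_{u_b}\Big)\Pi .\tag{B1}$$

Here $t_i^{(b)}=\sigma_i^+\exp(\mathrm id_b^2\theta\sum_{j>i}n_j)$ on the group qubits of block $b$ if $d_b>0$, and it is the adjoint of this operator if $d_b<0$.

The next lemma is the argument of Ref. [5], adapted to this reference state. For an effect $\mathsf E$ with $\operatorname{Tr}\Pi\mathsf E>0$, put $\rho_{\mathsf E}=\Pi\mathsf E\Pi/\operatorname{Tr}\Pi\mathsf E$.

**Lemma 7** (From one outcome to many copies). *Let $\pi_u$ be a probability distribution such that $\sum_u\pi_u|\operatorname{Tr}\rho_{\mathsf E}T_u|^2\le\Sigma$ for every allowed effect. Then the cost is $\Omega_q(1/\Sigma)$.*

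*Proof.* Let $H_u=\Pi(T_u+T_u^\dagger)\Pi$. Then $\|H_u\|\le1$, $\operatorname{Tr}\tau H_u=0$, and

$$s_*=\operatorname{Tr}\tau H_u^2=\Big(\frac{\ell+1}L\Big)^p\ge4^{-q}.$$

Put $\vartheta=6\epsilon/s_*\le1/2$. The real part of $\langle T_u\rangle$ is $3\epsilon$ in the state $\tau(1+\vartheta H_u)$, and zero in $\tau$. An accurate protocol distinguishes the two states with error at most $\delta$. Their transcript distributions $P_u$ and $P_0$ thus satisfy

$$D(P_0\|P_u)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac12\log\frac1\delta .$$

For one copy the likelihood ratio of an outcome is $1+\vartheta\phi_u$, where $\phi_u=2\operatorname{Re}\operatorname{Tr}\rho_{\mathsf E}T_u$ has mean zero in $\tau$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, the relative entropy for that copy is at most $\vartheta^2\mathbb E_\tau\phi_u^2$. Its average over $u$ is at most $4\vartheta^2\Sigma$, whatever the earlier outcomes were. The chain rule gives

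$$4\vartheta^2\Sigma M\ge\tfrac12\log(1/\delta).\qquad\square$$

The value $\Sigma=1$ is always allowed. This covers the case $L=1$ below.

### 2. Hopping terms

**Lemma 8** (Sector bound). *Let $\beta=\max(1-2\nu,0)$. In every state,*

$$\sum_{1\le i<j\le2L}(j-i)\,|\langle a_i^\dagger a_j\rangle|^2\le4e\,L^{2+\beta}.$$

*Proof.* The matrices $\Gamma_{ij}=\langle a_i^\dagger a_j\rangle$ and $\Gamma'_{ij}=\langle a_ja_i^\dagger\rangle e^{\mathrm i(j-i)t}$ are positive for every real $t$. Put $g(z)=\sum_{i<j}|\Gamma_{ij}|^2z^{j-i}$ and $b=L/2$. By Eq. (1),

$$0\le\operatorname{Tr}\Gamma\Gamma'=\sum_i\Gamma_{ii}(1-\Gamma_{ii})+2\operatorname{Re}\big[e^{\mathrm i\theta}g(e^{\mathrm it})\big].$$

The first sum is at most $b$. The coefficients of $g$ are real and $g(0)=0$, so the minimum principle gives $\operatorname{Re}(e^{\pm\mathrm i\theta}g)>-b/2$ in the open unit disk. We claim that

$$g'(r)\le\frac b{1-r^2}\Big(\frac{1+r}{1-r}\Big)^\beta,\qquad0\le r<1.\tag{B2}$$

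We use the Schwarz–Pick inequality $|h'(r)|\le2\operatorname{Re}h(r)/(1-r^2)$, valid for analytic functions with positive real part in the disk.

If $\theta\ge\pi/2$, take $h=b/2+e^{\mathrm i\theta}g$. Then $\operatorname{Re}h(r)\le b/2$, and Eq. (B2) follows.

If $\theta<\pi/2$, the function $G=g+b/(2\cos\theta)$ satisfies $\operatorname{Re}(e^{\pm\mathrm i\theta}G)>0$. This says that $|\arg G|<\pi\beta/2$, so we may take $h=G^{1/\beta}$. We obtain $G'(r)\le2\beta G(r)/(1-r^2)$, and by integration

$$G(r)\le G(0)\Big(\frac{1+r}{1-r}\Big)^\beta .$$

Since $2\beta G(0)=b\beta/\sin(\pi\beta/2)\le b$, Eq. (B2) holds in this case too.

Now put $r=1-1/(2L)$. Then $r^{j-i-1}\ge1/e$ for all pairs, so the sum in the lemma is at most $e\,g'(r)\le e\,(L/2)(2L)(4L)^\beta$. □

*Lower bound in Theorem A.* Take the charges $(1,-1)$. For sites $i\le L<j\le 2L$ put $\pi_{ij}=(j-i)/L^3$; these weights sum to one. By Lemma 8, Lemma 7 applies with $\Sigma=4e\,L^{\beta-1}$. Finally, $1-\beta=\min(2\nu,1)$. □

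### 3. Several blocks

**Lemma 9** (Sector bound in several variables). *Let $L\ge3$ and $1\ge\mu_1\ge\dots\ge\mu_p\ge0$. On the $b$th factor of a tensor product, let $U^{(b)}_1,\dots,U^{(b)}_L$ be unitaries with*

$$U_jU_i^\dagger=e^{\mathrm i\pi\mu_b}U_i^\dagger U_j\qquad(i<j).$$

*Put $W_u=\bigotimes_bU^{(b)}_{u_b}$. Then, with $E$ as in Eq. (4), every state satisfies*

$$\sum_u|\langle W_u\rangle|^2\le(8e)^p(3\log L)^{p^2}L^{p-E}.$$

*Proof. Two positive polynomials.* All integrals are over tori, with normalized measure. We may assume that the sum is nonzero. Let $(x_u)$ be the unit vector proportional to $(\overline{\langle W_u\rangle})$, and define

$$A(t)=\sum_ux_ue^{\mathrm iu\cdot t}W_u,\qquad F=\langle A^\dagger A\rangle,\qquad\widetilde F=\langle AA^\dagger\rangle .$$

Both $F$ and $\widetilde F$ are nonnegative trigonometric polynomials of degree less than $L$ in each variable. Moreover $\int F=1$, and

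$$\sum_u|\langle W_u\rangle|^2=|\langle A(0)\rangle|^2\le F(0).$$

Let $R_\varphi$ multiply the Fourier coefficient of frequency $l$ by $e^{\mathrm i\varphi\operatorname{sgn}l}$. The commutation relations say that $\widetilde F=(\bigotimes_bR_{\pi\mu_b})F$.

*Weighted moments.* Put $r=1-1/L$. For $0\le s\le1$ let

$$h_s(t)=(1-re^{\mathrm it})^{-s},\qquad w_s=|h_s| .$$

Then $w_s\le L^{s-s'}w_{s'}$ for $s'\le s$. For a vector $\mathbf s$ define $I(\mathbf s)=\int F\prod_bw_{s_b}(t_b)$.

Let $\mathcal K_J(t)=\sin^2(Jt/2)/[J\sin^2(t/2)]$ be the Fejér kernel. A nonnegative trigonometric polynomial $f$ of degree less than $L$ satisfies

$$f(0)=\int f\,(2\mathcal K_{2L}-\mathcal K_L)\le2\int f\,\mathcal K_{2L}.$$

We have $|1-re^{\mathrm it}|\le1/L+2|\sin(t/2)|$, together with $\mathcal K_{2L}\le2L$ and $\mathcal K_{2L}|\sin(t/2)|\le1$. Hence $\mathcal K_{2L}\le4w_1\le4L^{1-s}w_s$. Applying this in each variable gives

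$$F(0)\le8^pL^{p-\sum_bs_b}\,I(\mathbf s).\tag{B3}$$

*Test functions.* Let $\eta=1/\log L<1$ and $g_\gamma=\operatorname{Re}(e^{\mathrm i\gamma}h_s)$. Since $|\arg h_s|\le\pi s/2$,

$$g_\gamma\ge\eta\,w_s\qquad\text{if }|\gamma|\le\tfrac\pi2(1-s-\eta).$$

The function $h_s$ has mean one and no negative frequencies. Therefore

$$R_{-\pi\mu}\,g_\gamma=g_{\gamma-\pi\mu}+\kappa,\qquad\kappa=\cos\gamma-\cos(\gamma-\pi\mu),\qquad|\kappa|\le2 .$$

We use two choices of $\gamma$.

- If $s\le\mu-\eta$, the *reversing* choice $\gamma=-\pi(1-\mu)/2$ gives $g_\gamma\ge0$ and $g_{\gamma-\pi\mu}=-g_{-\gamma}\le-\eta w_s$.
- If $s\le1-\mu-\eta$, the *preserving* choice $\gamma=\pi\mu/2$ gives $g_\gamma\ge0$ and $g_{\gamma-\pi\mu}=g_{-\gamma}\ge\eta w_s$.

*Two moves.* Let $\mathbf s$ have nonempty support $T$, with $s_b\le\mu_b-\eta$ on $T$. Call $b\in T$ *flexible* if also $s_b\le1-\mu_b-\eta$, and *rigid* otherwise.

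(a) Suppose that $|T|$ is odd or that $T$ contains a flexible index. Then we can make the reversing choice at an odd number of indices of $T$ and the preserving choice at the remaining index, if there is one. The transpose of $R_\varphi$ is $R_{-\varphi}$, so

$$0\le\int\widetilde F\prod_{b\in T}g_{\gamma_b}=\int F\prod_{b\in T}\big(g_{\gamma_b-\pi\mu_b}+\kappa_b\big).$$

Expand the product. The term without any $\kappa_b$ is at most $-\eta^pI(\mathbf s)$. The term that keeps the functions $g$ on a proper subset $T'$ is at most $2^{|T\setminus T'|}I(\mathbf s|_{T'})$, where $\mathbf s|_{T'}$ is set to zero outside $T'$. Consequently, for some $T'\subsetneq T$,

$$I(\mathbf s)\le(3/\eta)^p\,I(\mathbf s|_{T'}).$$

(b) Otherwise $T$ consists of an even number $j$ of rigid indices. Its largest element $b$ satisfies $b\ge j$, and so $\mu_b\le\mu_j$. Lower $s_b$ to $\max(1-\mu_b-\eta,0)$ and call the new vector $\mathbf s'$. The index $b$ becomes flexible or leaves the support, and

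$$I(\mathbf s)\le L^{\max(2\mu_j-1,0)}I(\mathbf s').$$

*Iteration.* Start from $s_b=\max(\mu_b-\eta,0)$, and apply the moves until $\mathbf s=0$, where $I=1$. Move (a) shrinks the support, so it is used at most $p$ times. The number of rigid indices never increases, and move (b) lowers it from $j$ to $j-1$. Move (b) is thus used at most once for each even $j$. For the starting vector,

$$I(\mathbf s)\le(3/\eta)^{p^2}L^{\sum_{j\ \rm even}\max(2\mu_j-1,0)}.$$

Insert this into Eq. (B3). The lemma follows from $L^{p\eta}=e^p$ and $\mu-\max(2\mu-1,0)=\min(\mu,1-\mu)$. □

*Proof of Proposition 1.* Embed each group qubit in $\ell^2(\mathbb Z)$ as the span of $|0\rangle$ and $|1\rangle$. Replace $\sigma^+$ by the unitary shift, and let $n_j$ be the position operator. The shift compresses to $\sigma^+$, so the expectations of the products in Eq. (B1) in the state $\rho_{\mathsf E}$ do not change.

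For either sign of $d_b$, the operators $t_i^{(b)}$ become unitaries with $U_jU_i^\dagger=e^{\mathrm id_b^2\theta}U_i^\dagger U_j$ for $i<j$. This phase is $e^{\pm\mathrm i\pi\nu_{d_b}}$, and a minus sign is removed by reversing the numbering within the block.

Lemma 9 now shows that Lemma 7 applies with the uniform distribution and $\Sigma=\widetilde O(L^{-E})$. □

*Lower bounds in Theorem B.* We evaluate Eq. (4) for three patterns.

- The charges $(q,-q)$ give $E=\min(2\nu_q,1)$. This equals $2q^2\nu$ for $\nu\le1/(2q^2)$. For $q=2$ it equals $\alpha_2$ on $[0,1/6]$.
- The charges $(2,-1,-1)$ give $E=\nu_2+2\nu=\alpha_2$ on $[1/6,1/3]$.
- A pattern of $2q$ unit charges gives $E=q\min(2\nu,1)$. This equals $q$ for $\nu\ge1/2$. For $q=2$ it equals $\alpha_2$ on $[1/3,1]$. □

## Appendix C: Lower bound for local measurements

**Lemma 10** (Product vectors). *Let $0<\theta\le\pi$. Let $\psi$ be a product vector of $L$ qubits, and let $\psi^{(\ell)}$ be its component with $\ell$ particles. With $t_i=\sigma_i^+\exp(\mathrm i\theta\sum_{j>i}n_j)$,*

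$$\sum_i\big|\langle\psi^{(\ell+1)}|t_i|\psi^{(\ell)}\rangle\big|^2\le\frac{\|\psi^{(\ell)}\|^2\,\|\psi^{(\ell+1)}\|^2}{\sin^2(\theta/2)} .$$

*Proof.* The amplitudes of a product vector obey $\psi_{X\cup i}\,\psi_{X'}=\psi_X\,\psi_{X'\cup i}$ for $i\notin X\cup X'$. Expand the squares and put $Y=X'\cup i$. The left-hand side becomes

$$\sum_{|X|=\ell}\ \sum_{|Y|=\ell+1}|\psi_X|^2|\psi_Y|^2\sum_{i\in Y\setminus X}e^{\mathrm i\theta(|X\cap(i,L]|-|Y\cap(i,L]|)} .$$

The weight $|\psi_X|^2|\psi_Y|^2$ depends only on $X\cap Y$ and on the symmetric difference of $X$ and $Y$. Fix these two sets, and let the second have $2s+1$ elements. There are $\binom{2s+1}s$ choices of $Y\setminus X$. Let $J$ be the total of the innermost sum over these choices. It suffices to show that

$$J\le\binom{2s+1}s\Big/\sin^2(\theta/2).$$

Suppose that $i$ has $a$ elements of the symmetric difference to its left and $2s-a$ to its right. Exactly $s$ of these $2s$ elements lie in $Y$. Hence $J$ is the constant term of

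$$\sum_{a=0}^{2s}(z+z^{-1})^a\,(e^{-\mathrm i\theta}z+e^{\mathrm i\theta}z^{-1})^{2s-a}.$$

Put $z=e^{\mathrm i(t+\theta/2)}$ and $A_\pm=2\cos(t\pm\theta/2)$. By the binomial theorem the sum equals

$$\frac{A_+^{2s+1}-A_-^{2s+1}}{A_+-A_-}=\sum_{j=0}^s\binom{2s+1}{s-j}\frac{\sin(2j+1)t}{\sin t}\;\frac{\sin[(2j+1)\theta/2]}{\sin(\theta/2)} .$$

The quotient $\sin(2j+1)t/\sin t$ has mean one, so

$$J=\sum_{j=0}^s\binom{2s+1}{s-j}\frac{\sin[(2j+1)\theta/2]}{\sin(\theta/2)} .$$

The binomial coefficients decrease with $j$. The first $h$ fractions add up to $\sin^2(h\theta/2)/\sin^2(\theta/2)$, which is at most $1/\sin^2(\theta/2)$. Summation by parts gives the claim. □

*Lower bound in Theorem C.* Use the reference state of Appendix B with $2q$ unit charges, and let $\theta>0$. If $\mathsf E$ projects on a product vector $\psi$, then $\Pi\psi=\psi_0+\psi_1$, with components in $\mathcal C_0$ and $\mathcal C_1$ that are products over the blocks. Apply Lemma 10 in each block, taking adjoints where $d_b=-1$. By Eq. (B1),

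$$\sum_u|\operatorname{Tr}\rho_{\mathsf E}T_u|^2\le\frac{\|\psi_0\|^2\|\psi_1\|^2}{(\|\psi_0\|^2+\|\psi_1\|^2)^2}\,\sin^{-4q}(\theta/2)\le\sin^{-4q}(\theta/2).$$

By convexity the same bound holds for every separable effect. Lemma 7 with the uniform distribution gives the cost $\Omega_q([L\sin^2(\theta/2)]^{2q})$. The choice $\Sigma=1$ gives $\Omega_q(1)$ at every angle, including $\theta=0$. Since $L\ge k/(3q)$ and $\sin(\theta/2)\ge\theta/\pi$, the larger of the two bounds is $\Omega_q((1+k\theta^2)^{2q})$. □
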